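\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prow}{P_{\mathrm{row}}}
\newcommand{\Pcol}{P_{\mathrm{col}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}

\title{Characterizing Local Minima in Sparse Coding for Reinforcement Learning with Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised sparse coding learns features for policy evaluation by minimizing a nonconvex objective. The landscape theorem of Le, Kumaraswamy and White asserts that a local minimum of this objective is global (1) if it has full rank and a convexity assumption holds, or (2) if it has a zero atom. In this work, we settle both assertions by elementary arguments. We prove the first exactly as stated, with one $2\times2$ matrix, which shows that its assumption is never satisfied. The second is false as stated, so the theorem cannot be proved at full strength. It becomes true, with a proof of a few lines, when the squared $\ell_1$ penalty is taken over features instead of samples. For that penalty, we show that the convexity assumption holds exactly when there are at least as many atoms as samples, and that the first assertion can then fail.
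\end{abstract}

\section{Introduction}

Value function approximation depends on good features, and sparse coding is one way to learn them from data. The codes and the dictionary enter the loss through their product, however, so the training problem is nonconvex. It is therefore useful to know when a local minimum is also a global one.

Answers to this question have mostly come from the study of regularized matrix factorization. They include convex regularizers induced by penalties on the factors \citep{srebro2005,bach2008,zhang2011}; global optimality of local minima that contain a zero atom \citep{haeffele2015,haeffele2017}; optimality claims for full-rank solutions of smooth objectives \citep{lewhite2016}; and conditions under which a given dictionary is a local minimum of an $\ell_1$ criterion \citep{gribonval2010}.

\citet{le2017} brought these ideas to policy evaluation with the SCoPE objective. Their main theorem has two statements. The argument for the first smooths the penalty, invokes a theorem of \citet{lewhite2016}, and passes to the limit by $\Gamma$-convergence. The argument for the second invokes a theorem of \citet{haeffele2015}.

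In this work, we replace this machinery by direct computations. \emph{We do not prove the whole theorem as printed, because its second statement is false.} The outcome depends on whether the squared $\ell_1$ norm is applied to the rows of the code matrix, as printed, or to its columns, as in the results that \citet{le2017} invoke. Table~\ref{tab} gives the answer in each case. We first prove the true statements, using only the triangle inequality, $2ab\le a^2+b^2$ and the tangent inequality for convex functions. We then give the counterexamples. Together they show that neither reading makes both statements true and nonvacuous.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Row penalty (as printed) & Column penalty\\
\midrule
Convexity assumption & never holds & holds if and only if $k\ge t+1$\\
Full-rank statement & true, vacuously & true, vacuously, for $k\le t$\\
 & & false in general for $k\ge t+1$\\
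Zero-atom statement & false & true\\
\bottomrule
\end{tabular}
\caption{Status of Theorem 1 of \citet{le2017}, with $k$ atoms and $t+1$ samples.}
\label{tab}
\end{table}

\section{Background}

In policy evaluation, an agent follows a fixed policy and estimates the expected discounted return from each state. A trajectory of $t\ge1$ transitions gives $t+1$ observations of dimension $d\ge1$, which form the rows $0,\dots,t$ of a matrix $X$. SCoPE learns codes $\Phi\in\RR^{(t+1)\times k}$, a dictionary $B\in\RR^{k\times d}$ and weights $w\in\RR^k$, so that $\Phi B$ approximates $X$ and $\Phi w$ approximates the values. Its objective is
\begin{equation}\label{eq:scope}
\begin{split}
f(\Phi,B,w)={}&\frac1t\sum_{i=0}^{t-1}\bigl(y_i+\bar\gamma(\Phi w)_{i+1}-(\Phi w)_i\bigr)^2+\frac1t\|\Phi B-X\|_F^2\\
&+\beta_B\|B\|_F^2+\beta_w\|w\|_2^2+\frac{\beta_\phi}{t}P(\Phi),
\end{split}
\end{equation}
with $\beta_B,\beta_w,\beta_\phi>0$. For the Bellman error (BE), $y_i$ is a reward and $\bar\gamma$ is the discount. For the mean-squared return error (MSRE), $y_i$ is a sampled return and $\bar\gamma=0$.

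We write $M_{i:}$ and $M_{:j}$ for rows and columns, $\|M\|_1=\sum_{ij}|M_{ij}|$, and $\ip{M}{M'}=\tr(M^\top M')$. \emph{Atom} $j$ is the triple $(\Phi_{:j},B_{j:},w_j)$.

\section{Two Penalties for Sparse Coding}

There are two ways to square the $\ell_1$ penalty, one per sample and one per feature:
\[
\Prow(\Phi)=\sum_{i=0}^{t}\|\Phi_{i:}\|_1^2,
\qquad
\Pcol(\Phi)=\sum_{j=1}^{k}\|\Phi_{:j}\|_1^2 .
\]
The theorem of \citet{le2017} concerns their sampled objective with power $p=2$, which is \eqref{eq:scope} with $P=\Prow$. The sparse coding objectives of \citet{bach2008} and \citet{lewhite2016} use $\Pcol$, which is a sum over atoms. We treat both.

To remove the constants, let $U=\sqrt{2\beta_\phi/t}\,\Phi$ and $V=[\sqrt{2\beta_B}\,B\ \ \sqrt{2\beta_w}\,w]$. The product $UV$ is $\Phi[B\ w]$ with its columns rescaled by fixed positive numbers. Hence
\[
f=L(UV)+\Omega(U,V),\qquad \Omega(U,V)=\tfrac12P(U)+\tfrac12\|V\|_F^2,
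\]
for a convex quadratic function $L$. The induced regularizer on $\RR^{(t+1)\times(d+1)}$ is
\[
R(Z)=\min\{\Omega(U,V):UV=Z\}.
\]
We set $R(Z)=+\infty$ if $Z$ has rank above $k$. Otherwise the minimum is attained, since $\Omega$ is continuous and coercive.

\section{Landscape for Sparse Coding}

We now state the published result. Rescaling the columns of $Z$ preserves convexity, so its hypothesis takes the following form.

\head{Assumption 1} \textit{The induced regularizer $R$ is convex for the chosen $k$.}

\medskip\noindent
The original also asks that $k\ge d$. Our proofs do not need this, and all our counterexamples satisfy it. Theorem 1 of \citet{le2017} consists of two claims.
\begin{description}
\item[(S1)] If Assumption 1 holds, every local minimum of $f$ that has full rank is global.\footnote{The original does not say which matrices must have full rank. Theorem~\ref{thm:main} does not depend on this choice. In our counterexamples to (S1), all of $X$, $\Phi$, $B$, $[B\ w]$ and $\Phi[B\ w]$ have full rank.}
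\item[(S2)] Every local minimum of $f$ that has a zero atom is global.
\end{description}

\subsection{When Local Minima Are Global}

In this section, we prove the parts that are true. Part 1 below rests on the inequality behind the variational form of the trace norm \citep{srebro2005}. The formula for $R$ in Part 2 is known for $k\ge t+1$ \citep{bach2008,zhang2011}. We add the converse, which rules out the convexity for some $k\le t$ that is asserted by \citet{le2017}. The last statement is a special case of \citet[Theorem 15]{haeffele2015}, and the two perturbations in its proof are theirs. We shorten their argument by concluding without the induced regularizer or its subdifferential.

\begin{theorem}[Corrected landscape theorem]\label{thm:main}
Consider the objective \eqref{eq:scope}.
\begin{enumerate}
\item With $\Prow$, Assumption 1 fails for every $k$. With $\Pcol$, it holds if and only if $k\ge t+1$. In particular, (S1) is true for $\Prow$, and for $\Pcol$ when $k\le t$.
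\item With $\Pcol$, (S2) is true for every $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{For the first statement}, we compare the cost of a matrix with the cost of its rank-one pieces.

\head{Part 1:} The row penalty. Pad the following matrices with zeros to size $(t+1)\times(d+1)$:
\[
Z_1=\begin{pmatrix}2&2\\2&2\end{pmatrix},\qquad
Z_2=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad
Z=\frac{Z_1+Z_2}{2}=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
A single atom, with both factors equal to $\sqrt2(1,1)$ or to $\sqrt2(1,0)$, gives $R(Z_1)\le4$ and $R(Z_2)\le2$. If $R$ were convex, we would have $Z=UV$ with $\Omega(U,V)\le3$. Let $u_1,u_2$ be the first two rows of $U$ and $v_1,v_2$ the first two columns of $V$. Then
\[
6\ \ge\ \sum_{i=1}^2\bigl(\|u_i\|_1^2+\|v_i\|_2^2\bigr)
\ \ge\ \sum_{i=1}^2\bigl(\|u_i\|_2^2+\|v_i\|_2^2\bigr)
\ \ge\ 2\sum_{i=1}^2\ip{u_i}{v_i}\ =\ 6 .
\]
Equality forces each $u_i$ to have at most one nonzero entry and to equal $v_i$. Since $\ip{u_1}{u_2}=\ip{u_1}{v_2}=1$, the vectors $u_1$ and $u_2$ are parallel. The first two rows of $Z$ are then parallel, a contradiction.

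\head{Part 2:} The column penalty. Whenever $Z=UV$,
\begin{equation}\label{eq:rows}
\sum_i\|Z_{i:}\|_2\ \le\ \sum_{i,j}|U_{ij}|\,\|V_{j:}\|_2\ =\ \sum_j\|U_{:j}\|_1\|V_{j:}\|_2\ \le\ \Omega(U,V).
\end{equation}
Equality is attained if $Z$ has at most $k$ nonzero rows: give each such row $z$ its own atom, with coefficient $\|z\|_2^{1/2}$ in $U$ and row $z/\|z\|_2^{1/2}$ in $V$. For $k\ge t+1$, therefore, $R(Z)=\sum_i\|Z_{i:}\|_2$, which is convex.

Conversely, suppose $R$ is convex. Let $Z$ have the rows $(1,i,0,\dots,0)$ for $i=0,\dots,t$. Writing $Z$ as an average of $t+1$ matrices with one nonzero row each gives $R(Z)\le\sum_i\|Z_{i:}\|_2$. So \eqref{eq:rows} is tight for some factorization. By the equality case of the triangle inequality, every row of $Z$ is parallel to a nonzero row of $V$. No two rows of $Z$ are parallel, so $k\ge t+1$.

\head{For the second statement}, let $(U,V)$ be a local minimum with a zero atom, and let $H=-\nabla L(UV)$. Multiplying both factors by $\sqrt s$ gives the value $L(sUV)+s\,\Omega(U,V)$. Its derivative vanishes at $s=1$, so
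\[
\ip{H}{UV}=\Omega(U,V).
\]
Replacing the zero atom by $(\sqrt s\,u,\sqrt s\,v)$ adds $s\,uv^\top$ to $UV$ and $\frac s2(\|u\|_1^2+\|v\|_2^2)$ to $\Omega$. The right derivative of the objective at $s=0$ is nonnegative, so
\begin{equation}\label{eq:polar}
u^\top Hv\le\tfrac12\bigl(\|u\|_1^2+\|v\|_2^2\bigr)\qquad\text{for all }u,v.
\end{equation}
Summing \eqref{eq:polar} over the atoms of any pair $(U',V')$ gives $\ip{H}{U'V'}\le\Omega(U',V')$. By convexity of $L$,
\[
L(U'V')+\Omega(U',V')\ \ge\ L(UV)-\ip{H}{U'V'-UV}+\Omega(U',V')\ \ge\ L(UV)+\Omega(U,V).\qedhere
\]
\end{proof}

Thus both published claims hold for $\Pcol$ when $k\le t$. They would also both hold for $\Prow$, vacuously, if Assumption 1 were imposed on (S2) as well.

\subsection{When Local Minima Are Not Global}

In this section, we show that the remaining cases are false.

\begin{theorem}[Non-global local minima]\label{thm:counter}
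Consider the objective \eqref{eq:scope}.
\begin{enumerate}
\item With $\Prow$, (S2) fails for $t=1$, $d=2$ and every $k\ge2$, for both BE and MSRE.
\item With $\Pcol$, (S1) fails for $t+1=d=k=13$, for both BE and MSRE. For MSRE, it also fails for $t=d=13$ and every $k\ge14$.
\end{enumerate}
\end{theorem}

Both constructions use the fact that an $\ell_1$ penalty charges at first order for leaving the current support, as in the local analysis of \citet{gribonval2010}. The extension to large $k$ duplicates an atom, a device familiar from neural networks \citep{fukumizu2000}.

The second statement needs a lemma about the projective plane of order three. Let $N$ be its $13\times13$ incidence matrix: $N_{ij}=1$ if $j-i\in\{0,1,3,9\}$ modulo $13$, and $N_{ij}=0$ otherwise. Each row and column has four ones, and each nonzero residue is a difference of two elements of $\{0,1,3,9\}$ in exactly one way. With $J=\one\one^\top$, it follows that
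\begin{equation}\label{eq:plane}
NN^\top=N^\top N=3I+J,\qquad
N^{-1}=\tfrac13\bigl(N^\top-\tfrac14J\bigr),\qquad
(NN^\top)^{-1}=\tfrac13\bigl(I-\tfrac1{16}J\bigr).
\end{equation}
In particular, the singular values of $N$ are $4$ and $\sqrt3$.

\begin{lemma}\label{lem:plane}
For all sufficiently small $\lambda>0$, the point $(N,N^\top)$ is a strict local minimum, but not a global minimum, of
\[
g(\Phi,B)=\|\Phi B-NN^\top-\lambda I\|_F^2+\lambda\|B\|_F^2+\tfrac\lambda4\Pcol(\Phi).
\]
\end{lemma}

\begin{proof}
The pair $(4I,\frac14NN^\top)$ has the same product and the same value of $\Pcol$, and it lowers $\|B\|_F^2$ from $52$ to $91/4$. So the point is not a global minimum.

\head{Part 1:} A lower bound near the point. Write $\Phi=N+E$ and $B=(N+F)^\top$, and let $E^\circ$ be the part of $E$ outside the support of $N$. Put
\[
\Delta=EN^\top+NF^\top+EF^\top,\qquad Q(E,F)=\|F\|_F^2-2\ip EF .
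\]
The first term of $g$ changes by $\|\Delta\|_F^2-2\lambda(\ip NE+\ip NF+\ip EF)$. The second changes by $\lambda(2\ip NF+\|F\|_F^2)$. Applying $\frac14(s^2-16)\ge2(s-4)$ to each column norm shows that the third changes by at least
\[
2\lambda\bigl(\|N+E\|_1-\|N\|_1\bigr)\ \ge\ 2\lambda\bigl(\ip NE+\|E^\circ\|_1\bigr).
\]
Adding the three changes,
\begin{equation}\label{eq:expand}
g(\Phi,B)-g(N,N^\top)\ \ge\ \|\Delta\|_F^2+2\lambda\|E^\circ\|_1+\lambda Q(E,F).
\end{equation}

\head{Part 2:} $Q$ is positive at every nonzero $(E,F)$ with $E^\circ=0$ and $EN^\top+NF^\top=0$. For such a pair $F^\top=-N^{-1}EN^\top$, so $E\ne0$. Let $a=E\one$ and $b=E^\top\one$. By \eqref{eq:plane},
\[
\|F\|_F^2\ \ge\ 3\|N^{-1}E\|_F^2\ =\ \|E\|_F^2-\tfrac1{16}\|b\|_2^2 .
\]
Two distinct rows of $N$ share only one nonzero column, and $E$ is supported within $N$. Every nonzero term of the following sum therefore has $i=i'$ or $j=j'$, and inclusion--exclusion gives
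\[
\tr(EN^\top EN^\top)=\sum_{i,i',j,j'}E_{ij}N_{i'j}E_{i'j'}N_{ij'}=\|a\|_2^2+\|b\|_2^2-\|E\|_F^2 .
\]
Also $\tr(EJEN^\top)=a^\top Nb\le4\|a\|_2\|b\|_2$. The formula for $N^{-1}$ now yields
\begin{align*}
-\ip EF=\tr(EN^{-1}EN^\top)
&\ge\tfrac13\bigl(\|a\|_2^2+\|b\|_2^2-\|a\|_2\|b\|_2-\|E\|_F^2\bigr)\\
&\ge\tfrac14\|b\|_2^2-\tfrac13\|E\|_F^2 .
\end{align*}
Combining the two bounds gives $Q(E,F)\ge\frac13\|E\|_F^2>0$.

\head{Part 3:} The choice of $\lambda$. We use a standard argument for constrained quadratic forms \citep{debreu1952}. Let
\[
Q_0(E,F)=\|EN^\top+NF^\top\|_F^2+\|E^\circ\|_F^2\ \ge\ 0 .
\]
By Part 2, $Q_0$ is positive on the compact set of unit vectors $(E,F)$ with $Q\le0$. Hence $Q_0+\lambda Q$ is positive definite for all small $\lambda>0$. Fix such a $\lambda$. When all $|E_{ij}|\le2\lambda$, we have $2\lambda\|E^\circ\|_1\ge\|E^\circ\|_F^2$. The right side of \eqref{eq:expand} is then at least $Q_0+\lambda Q-O(\|(E,F)\|^3)$, which is positive for all small nonzero $(E,F)$.
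\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\textbf{For the first statement}, take $X=3I_2$, zero rewards and $\beta_B=\beta_w=\beta_\phi=1$. Separate the first atom by writing $\Phi=[a\ \ C]$ and $B^\top=[b\ \ D^\top]$. Consider the point
\[
a=b=(1,1)^\top,\qquad C=0,\qquad D=0,\qquad w=0 .
\]
It has $k-1$ zero atoms, and $f=14$ there. It is not a global minimum, because $\Phi=B^\top=[I_2\ \ 0]$ and $w=0$ give $f=12$.

To see that it is a local minimum, let $M=ab^\top-3I_2$. Dropping nonnegative terms and using $\|C\|_F\le\|C\|_1$, we have at every point
\begin{align*}
f&\ge\|M+CD\|_F^2+\|b\|_2^2+\sum_i\bigl(|a_i|+\|C_{i:}\|_1\bigr)^2\\
&\ge\Bigl[\|M\|_F^2+\|a\|_2^2+\|b\|_2^2\Bigr]+2\|C\|_1\Bigl(\min_i|a_i|-\|M\|_F\|D\|_F\Bigr).
\end{align*}
With $s=\|a\|_2\|b\|_2$, the square bracket is at least $(s^2-6s+18)+2s=(s-2)^2+14$. The last term is nonnegative near the chosen point, so $f\ge14$ in a neighborhood of it.

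\head{For the second statement}, fix $\lambda$ as in Lemma~\ref{lem:plane}, and set $\beta_B=\lambda/t$, $\beta_w=\lambda/(4t)$ and $\beta_\phi=\lambda/4$. In both cases $k\ge t+1$, so Assumption 1 holds by Theorem~\ref{thm:main}.

\head{Part 1:} $t+1=d=k=13$. Take $X=NN^\top+\lambda I$ and zero rewards. Then $tf\ge g(\Phi,B)+\frac\lambda4\|w\|_2^2$, with equality when $w=0$. So $(N,N^\top,0)$ is a full-rank strict local minimum that is not global.

\head{Part 2:} $t=d=13$ and $k=13+m$ with $m\ge1$, for MSRE. Let $X$ be $NN^\top+\lambda I$ with a zero row placed on top. Let the first reward be $m+\lambda/4$ and the others zero, so that $y=(m+\lambda/4,0,\dots,0)$. Separate the first sample and the first $m$ atoms:
\[
\Phi=\begin{pmatrix}u^\top&q^\top\\ C&\Phi_1\end{pmatrix},\qquad
B=\begin{pmatrix}B_0\\B_1\end{pmatrix},\qquad
w=\begin{pmatrix}w_0\\w_1\end{pmatrix}.
\]
Consider the point with $u=w_0=\one$, $\Phi_1=N$, $B_1=N^\top$ and all other blocks zero. Both $\Phi$ and $[B\ w]$ have full rank $14$. Near this point, every $|u_j|$ and every column $\ell_1$ norm of $\Phi_1$ is at least $\frac12$, so
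\[
\Pcol(\Phi)\ge\|u\|_2^2+\Pcol(\Phi_1)+\|C\|_1+\|q\|_1 .
\]
Drop the reconstruction error of the first sample, the return errors of the other samples, and the penalties on $B_0$ and $w_1$. Expanding the remaining squares gives, near the point and for some constant $K$,
\[
tf\ \ge\ g(\Phi_1,B_1)+h(u,w_0)+\bigl(\tfrac\lambda4-K\|B_0\|_F\bigr)\|C\|_1+\bigl(\tfrac\lambda4-K\|w_1\|_2\bigr)\|q\|_1 ,
\]
with equality at the point. Here
\begin{align*}
h(u,w_0)&=(y_0-u^\top w_0)^2+\tfrac\lambda4\bigl(\|u\|_2^2+\|w_0\|_2^2\bigr)\\
&=(m-u^\top w_0)^2+\tfrac\lambda4\|u-w_0\|_2^2+\text{constant}.
\end{align*}
The point minimizes $h$ and locally minimizes $g$, and the last two terms of the bound are nonnegative nearby. It is therefore a local minimum of $f$. It is not global, because $tf=g+\text{constant}$ when only $(\Phi_1,B_1)$ varies.
\end{proof}

\head{Relation to the original argument.}
The theorem of \citet{haeffele2015} needs a regularizer that is a sum over atoms. The row penalty has the right degree of homogeneity but is not such a sum, which explains the failure of (S2). The smoothed penalties used for (S1), on the other hand, converge to the unsquared penalty $\|\Phi\|_1$, which is neither $\Prow$ nor $\Pcol$. Adopting that penalty does not remove non-global minima of full rank: the proof of Lemma~\ref{lem:plane} works equally with $2\lambda\|\Phi\|_1$, or with $\frac\lambda4\Prow(\Phi)$, as the last term of $g$.

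\head{A replacement for the rank condition.}
For $\Pcol$, the zero atom was used only to obtain \eqref{eq:polar}. That inequality is equivalent to the dual norm bound $\max_i\|H_{i:}\|_2\le1$ \citep{bach2008,haeffele2017}, so any local minimum that satisfies this bound is global. Under Assumption 1 the bound is also necessary. Indeed, at a global minimum the product $Z=UV$ minimizes $L(Z)+\sum_i\|Z_{i:}\|_2$. Adding $sH_{i:}$ to row $i$ and letting $s\downarrow0$ gives $\|H_{i:}\|_2^2\le\|H_{i:}\|_2$.

\section{Conclusion}

In this work, we determined which parts of the SCoPE landscape theorem hold, and proved them without smoothing, $\Gamma$-convergence or external optimality theorems. For the printed objective, the full-rank statement is vacuously true and the zero-atom statement is false. For the column penalty, the zero-atom statement follows from two one-dimensional derivatives, while full rank does not guarantee optimality even when the induced regularizer is convex.

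These results concern the worst-case landscape, and leave open how often alternating minimization reaches a poor solution on reinforcement learning data. For the column penalty, the row norms of the loss gradient give a simple way to certify a local minimum as global.

\end{document}
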